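\documentclass[11pt]{article}
\usepackage[in]{fullpage}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amsthm,amssymb,graphicx}
\usepackage{algorithm,algorithmic}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\ud}{\underline{d}}
\newcommand{\uP}{\underline{P}}

\begin{document}

\title{Learning Coarse Correlated Equilibria of $m$-Player Markov Games\\ with $\Theta(m\log\log K)$ Batches}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
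We determine how many policy deployments self-play needs in an unknown general-sum Markov game with $m$ players, when each episode is charged the coarse correlated equilibrium gap of the policy it runs. Our algorithm has regret $\widetilde O(m^7H^3S\sqrt{AK})$ and uses $O(H+m\log\log K)$ batches. Here $H$ is the horizon, $S$ the number of states, $A$ the number of joint actions and $K$ the number of episodes. We also prove that the factor $m$ in front of $\log\log K$ is necessary, already for one-step games. For each fixed even $m$, the two bounds meet up to an additive constant: one-step games take $\log_{1+1/m}(\log K/\log\log K)+O(1)$ batches. Thus the base $2$ familiar from batched bandits is the one-player case of the base $1+1/m$. The upper bound combines dual certificates from different batches through a cancellation identity and a maximum principle. The lower bound uses an explicit game whose deviation gains telescope.
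\end{abstract}

\section{Introduction}

When a new policy has to be tested and shipped to many agents before it can be used, a learner may be able to collect many episodes but afford only a few updates. For a single agent, very few updates are needed. Over $K$ episodes, $\sqrt K$ regret is attainable with about $\log_2\log K$ batches in bandits \citep{cesa,perchet,gao}, and with $O(H+\log\log K)$ batches in Markov decision processes (MDPs) of horizon $H$ \citep{qiao22,zhang22}. \citet{qiao24} brought this question to multi-agent reinforcement learning, and obtained the same batch complexity for the max-player of a two-player zero-sum Markov game.

All of these problems give each policy a score, namely its value or its worst-case value, and the algorithms discard policies with low scores. Applications such as driving and shared networks have several agents whose interests are only partly opposed. The goal there is an equilibrium. To verify an equilibrium one must estimate what every deviation would earn, and a profile that tries a deviation can itself be far from equilibrium. So the data needed to verify a good policy may not come from any good policy.

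\begin{question}
Is $\sqrt K$ equilibrium regret possible in general-sum Markov games with doubly logarithmically many batches? If so, what does each additional player cost?
\end{question}

\begin{table}[t]
\centering
\resizebox{\linewidth}{!}{
\begin{tabular}{|c|c|c|c|}
\hline
\textit{Result} & \textit{Setting} & \textit{Regret} & \textit{Batch complexity}\\
\hline
\citet{gao} & bandits & $\widetilde O(\sqrt{AK})$ & $\log_2\log K+O(1)$\\
\citet{zhang22} & MDPs & $\widetilde O(\sqrt{H^3SAK})$ & $O(H+\log\log K)$\\
\citet{qiao24} & zero-sum, max-player & $\widetilde O(\sqrt{H^3S^2AK})$ & $O(H+\log\log K)$\\
\citet{liu} & general-sum & $\widetilde O(\sqrt{H^4S^2AK})$ & $K$\\
\hline
Theorem~\ref{thm:upper} & general-sum & $\widetilde O(m^7\sqrt{H^6S^2AK})$ & $H+m+\log_{1+1/m}\log K$\\
Corollary~\ref{cor:batch} (lower bound) & general-sum, fixed even $m$ & $\mathrm{poly}(A,\log K)\sqrt K$ & $(1-o(1))\log_{1+1/m}\log K$\\
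\hline
\end{tabular}}
\caption{Leading terms of known and new bounds. In every row $A$ counts joint actions.}
\label{tab}
\end{table}

\noindent\textbf{Our contributions.} We answer both parts for coarse correlated equilibria (CCE), the equilibria produced by no-regret play. Table~\ref{tab} compares the results with earlier work. Our bounds are governed by the sequence
\begin{equation}\label{eq:u}
u_k=\begin{cases}k,&k\le m,\\ m\,\theta^{k-m},&k\ge m,\end{cases}
\qquad\text{where }\theta=1+\frac1m .
\end{equation}
\begin{itemize}
\item With $H-1+M$ batches whose lengths are fixed in advance, Algorithm~\ref{alg:main} has regret of order $K^{1/2+1/(4u_M-2)}$ (Theorem~\ref{thm:upper}). In particular, for any fixed number of players, $O(H+\log\log K)$ batches give $\widetilde O(\sqrt K)$ regret in every general-sum Markov game.
\item For even $m$, every $M$-batch algorithm has regret of order at least $K^{1/2+1/(24u_M)}$ in some one-step game (Theorem~\ref{thm:lower}). This holds even if batch lengths depend on the data, and even for ordinary external regret. So the excess of the optimal exponent over $1/2$ is $\Theta(1/u_M)$, with absolute constants.
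\item For every fixed $m\ge2$, one-step games therefore take $(m+O(1))\log\log K$ batches as $K\to\infty$. For even $m$ we identify this number up to an additive constant (Corollary~\ref{cor:batch}).
\end{itemize}

\noindent\textbf{Related work.} The closest work is \citet{qiao24}, whose batch model we use. \citet{xiong} study zero-sum games under adaptivity constraints with function approximation. In general-sum games, \citet{liu} obtain $\sqrt K$ regret while updating after every episode. V-learning \citep{jin,song} outputs an approximate CCE without paying for the joint action space, and \citet{yang} give a batched version of it. We know of no earlier $\sqrt K$ regret bound for general-sum games with doubly logarithmically many batches, and of no earlier lower bound of order $m\log\log K$.

Several of our tools are borrowed. The initial layer-by-layer exploration adapts \citet{qiao22}, \citet{zhang22} and \citet{qiao24}, and uses the design argument of \citet{kw}. Solving a log-barrier program once per epoch underlies the contextual bandit algorithm of \citet{falcon} and the zero-sum algorithm of \citet{hait}. \citet{hart} and \citet{nau} prove that correlated equilibria exist by averaging one dual certificate over a product distribution built from it. Our cancellation identity is a version of that argument for $m+1$ different certificates. The change of measure in our lower bound follows the treatment of adaptive grids by \citet{gao}.

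\section{Problem Setup}

\noindent\textbf{Notations.} We write $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$, and $\Delta(U)$ for the distributions on a finite set $U$. Logarithms are natural unless a base is shown. A function on $U$ is extended to $\Delta(U)$ by taking expectations.

\noindent\textbf{Markov games.} There are $m$ players, $S$ states, $H$ steps and a fixed initial state. Player $i$ has a finite action set $\mathcal A_i$, and $A=\prod_i|\mathcal A_i|$. A \emph{cell} $x=(h,s,a)$ consists of a step, a state and a joint action. At cell $x$ the environment draws a reward vector in $[0,1]^m$ and a next state, independently of the past. Player $i$'s reward has mean $r_i(x)$ and the next state has law $P(\cdot|x)$. Both are unknown. The learner controls all players and observes states, actions and rewards. A \emph{one-step game} has $H=S=1$.

\noindent\textbf{Policies, value functions.} A pure policy of player $i$ maps each history $(s_1,a_1,\dots,s_h)$ to an action in $\mathcal A_i$. Let $\Sigma_i$ be the finite set of these maps and let $\Sigma=\prod_i\Sigma_i$. For $\sigma\in\Sigma$, let $V_i(\sigma)\in[0,H]$ be the expected total reward of player $i$, and let $d^\sigma(x)$ be the probability of visiting $x$. A \emph{joint policy} is a distribution $\pi\in\Delta(\Sigma)$. It is run by drawing a fresh $\sigma\sim\pi$ in each episode.

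\noindent\textbf{Learning objective: regret.} The CCE gap of $\pi$ is
\[
\Gap(\pi)=\max_{i\in[m]}\ \max_{\sigma_i'\in\Sigma_i}\Big(\E_{\sigma\sim\pi}\big[V_i(\sigma_i',\sigma_{-i})-V_i(\sigma)\big]\Big)_+ .
\]
If episode $t$ runs $\pi^{(t)}$, then $\mathrm{Regret}(K)=\sum_{t=1}^K\Gap(\pi^{(t)})$. Let $\bar\pi=\frac1K\sum_t\pi^{(t)}$. The quantity $K\,\Gap(\bar\pi)$ is the positive part of the largest external regret of a player. By convexity,
\begin{equation}\label{eq:ext}
K\,\Gap(\bar\pi)\le \mathrm{Regret}(K).
\end{equation}

\noindent\textbf{Batched reinforcement learning.}
\begin{definition}
An algorithm with $M$ \emph{fixed batches} splits the $K$ episodes into at most $M$ intervals before seeing any data. In each interval it runs one joint policy, chosen from the data of earlier intervals. An algorithm with $M$ \emph{adaptive batches} may also use that data, and a random seed, to choose the length of the interval and a separate policy for each of its episodes.
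\end{definition}
Our upper bound uses fixed batches and controls the right side of \eqref{eq:ext}. Our lower bound allows adaptive batches and applies to the left side.

\section{Main algorithms}

Given a failure probability $\delta\in(0,1)$, put
\[
\iota=\log(6mHS^2AK^2/\delta),\qquad \Gamma=H^3S\sqrt A\,\iota .
\]
Each estimate is built from a single batch. For that batch, $N(x)$ is the larger of $1$ and the number of visits to $x$. The empirical reward and transition law at $x$ are $\widehat r_i(x)$ and $\widehat P(\cdot|x)$. At unvisited cells they are an arbitrary number in $[0,1]$ and an arbitrary distribution.

\noindent\textbf{Crude exploration.} Algorithm~\ref{alg:crude} spends $H-1$ batches on a lower estimate $\uP$ of the transitions. The rows of $\uP$ may sum to less than one, and the missing mass ends the episode. Let $\ud^\sigma(x)$ be the probability of visiting $x$ under $\uP$. For a cell at step $h$ it depends only on the rows of $\uP$ at earlier steps. Let $\cX_h$ be the set of cells at step $h$ with $\ud^\sigma(x)>0$ for some $\sigma$, and let $\cX=\bigcup_h\cX_h$.

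\begin{algorithm}[ht]
\caption{Main algorithm (stopped after $K$ episodes)}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input}: $K$, $M$, $\delta$.
\STATE Set $\tau=K^{1/(2-1/u_M)}$. For $k\in[M]$ set $T_k=\tau^{2-1/u_k}$ and $\eta_k=\Gamma\tau/T_k$.
\STATE Obtain $\uP$ from Algorithm~\ref{alg:crude} with $T_0=\lceil\Gamma\sqrt K/H^2\rceil$. Set $\widehat V_i^1\equiv0$ and $w_1\equiv H$.
\FOR{$k=1,\dots,M$}
\STATE Let $\pi_k$ solve \eqref{eq:program}, and run it for $\lceil T_k\rceil$ episodes.
\STATE Let $\widehat V^{k+1}_i$ be the value functions of the game $(\widehat r,\widehat P)$ estimated from this batch.
\STATE Define $w_{k+1}$ by \eqref{eq:width}.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Crude Exploration}\label{alg:crude}
\begin{algorithmic}[1]
\STATE \textbf{Input}: batch length $T_0$.
\FOR{$h=1,\dots,H-1$}
\STATE Run a maximizer of $\sum_{x\in\cX_h}\log\ud^\pi(x)$ over $\pi\in\Delta(\Sigma)$ for $T_0$ episodes.
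\STATE For cells $x$ at step $h$, set $\uP(s'|x)=\big(\sqrt{\widehat P(s'|x)}-\sqrt{\iota/N(x)}\big)_+^2$.
\ENDFOR
\STATE \textbf{Return} $\uP$.
\end{algorithmic}
\end{algorithm}

\noindent\textbf{Main algorithm.} Before batch $k$, Algorithm~\ref{alg:main} holds estimates $\widehat V_i^k(\sigma)$ and a confidence width $w_k(\sigma)$. They give an upper estimate of the gain from each deviation, and hence a \emph{certified gap}:
\begin{align*}
g^k_{i,\sigma_i'}(\sigma)&=\widehat V_i^k(\sigma_i',\sigma_{-i})-\widehat V_i^k(\sigma)+w_k(\sigma_i',\sigma_{-i})+w_k(\sigma),\\
\overline{\Gap}_k(\pi)&=\max_{i,\sigma_i'}\big(g^k_{i,\sigma_i'}(\pi)\big)_+ .
\end{align*}
The deployed policy balances this gap against coverage:
\begin{equation}\label{eq:program}
\pi_k\in\operatorname*{argmin}_{\pi\in\Delta(\Sigma)}\ \overline{\Gap}_k(\pi)-\frac{\eta_k}{|\cX|}\sum_{x\in\cX}\log\ud^\pi(x).
\end{equation}
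The next width of a profile $\sigma\in\Sigma$ depends on how well $\pi_k$ covers it:
\begin{equation}\label{eq:width}
q_k(\sigma)=\frac1{|\cX|}\sum_{x\in\cX}\frac{\ud^\sigma(x)}{\ud^{\pi_k}(x)},\qquad
w_{k+1}(\sigma)=100\,\Gamma\sqrt{\frac{1+q_k(\sigma)}{T_k}} .
\end{equation}
No policy is ever eliminated. Since $T_1\le\dots\le T_M=K$, the batches cover all $K$ episodes.

\section{Main results}

\begin{theorem}[Regret and batch complexity of Algorithm~\ref{alg:main}]\label{thm:upper}
There is an absolute constant $C$ such that the following holds for all $m,M,K\ge1$ and every $m$-player Markov game. Algorithm~\ref{alg:main} uses at most $H-1+M$ fixed batches, and with probability at least $1-\delta$,
\[
\mathrm{Regret}(K)\le C\,m^6M\,H^3S\sqrt A\,\iota\cdot K^{\frac12+\frac1{4u_M-2}} .
\]
In particular, for $K\ge16$ the choice $M=m+\lceil\log_\theta\log K\rceil$ gives regret $\widetilde O(m^7H^3S\sqrt{AK})$ with $O(H+m\log\log K)$ batches.
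\end{theorem}

For $m=1$ we have $u_M=2^{M-1}$, and the exponent is $1/(2-2^{1-M})$. This is the minimax exponent of batched bandits \citep{perchet,gao}. With more players the exponent approaches $1/2$ more slowly, and the next theorem shows that it must.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $m\ge2$ be even, let $M\ge1$, and let $K\ge4^{12u_M}$. For every algorithm with $M$ adaptive batches, there is an $m$-player one-step game with $M+1$ actions per player and Bernoulli rewards in which
\[
\E[\mathrm{Regret}(K)]\ \ge\ \E[K\,\Gap(\bar\pi)]\ \ge\ \frac{1}{256\,mM^2}\,K^{\frac12+\frac1{24u_M}} .
\]
\end{theorem}

\noindent\textbf{Optimal batch complexity.} Fix $c\ge2$. Let $M^\star(m,K)$ be the least $M$ for which some $M$-batch algorithm has expected regret at most $(A\log K)^c\sqrt K$ in every $m$-player one-step game. The following holds for both fixed and adaptive batches.

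\begin{corollary}\label{cor:batch}
Let $m\ge2$ and $m'=2\lfloor m/2\rfloor$. As $K\to\infty$,
\[
\log_{1+1/m'}\frac{\log K}{\log\log K}-O_{m,c}(1)\ \le\ M^\star(m,K)\ \le\ \log_{1+1/m}\frac{\log K}{\log\log K}+m+1 .
\]
\end{corollary}

Two players thus need about $\log_{3/2}\log K$ batches, roughly $1.71$ times as many as one player. The additive term $H$ in Theorem~\ref{thm:upper} is necessary up to a logarithm, since $\mathrm{poly}(S,A,H)\sqrt K$ regret in MDPs requires $\Omega(H/\log_AK)$ batches \citep[Theorem 2]{zhang22}.

\section{Some discussions}

\subsection{Application to zero-sum games}
In a two-player game with constant total reward, the duality gap of the two marginals of $\pi$ is the sum of the two best deviation gains. It is therefore at most $2\Gap(\pi)$. So Theorem~\ref{thm:upper} bounds the exploitability of both players in one run of $O(H+\log\log K)$ batches. The regret bound of \citet{qiao24} concerns the max-player only, but it is smaller by a factor $H^{3/2}$.

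\subsection{Computation and scope}
In a one-step game, \eqref{eq:program} is a convex program with $A$ variables and $\sum_i|\mathcal A_i|+1$ linear pieces. For longer horizons it has one variable for each pure policy profile, and we claim no efficient implementation. We have not optimized the polynomial factors in the regret. The hard games have $M+1$ actions per player, so Corollary~\ref{cor:batch} is about guarantees that hold for all game sizes, and its proof uses $O(m\log\log K)$ actions per player.

\section{Proof overview}

\noindent\textbf{Each batch leaves a certificate.} The optimality condition of \eqref{eq:program} provides a weight and a mixed deviation for each player. It says that at any profile that batch $k$ covers poorly, these deviations have a large certified gain. If the certified gap of $\pi_k$ is large, they have a large certified gain at every profile. The error in this statement is the confidence width, which is the square root of the previous batch's lack of coverage. The following lemma shows that such a chain of inequalities forces fast progress.

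\begin{lemma}[Chain of certificates]\label{lem:key}
Let $\Sigma=\prod_{i=1}^m\Sigma_i$ be finite and $V_i:\Sigma\to\mathbb R$. Let $\beta>0$, $\tau\ge1$ and $\rho_l=\tau^{1/u_l}$. For each $l\in[k]$, suppose we are given functions $\psi_l,b_l:\Sigma\to[0,\infty)$, distributions $\nu_i^l\in\Delta(\Sigma_i)$ and weights $\lambda_i^l\ge0$ such that:
\begin{enumerate}
\item[(i)] $\sum_i\lambda_i^l\le1$, with equality for $l=k$;
\item[(ii)] $b_1=0$, and $b_l^2\le\beta\psi_{l-1}$ for $l\ge2$;
\item[(iii)] for all $\sigma\in\Sigma$,
\[
\psi_l(\sigma)\le\beta\rho_l+\sum_{i=1}^m\lambda_i^l\Big[V_i(\nu_i^l,\sigma_{-i})-V_i(\sigma)+b_l(\nu_i^l,\sigma_{-i})+b_l(\sigma)\Big].
\]
\end{enumerate}
Then $\min_\sigma\psi_k(\sigma)\le(m+1)^6\beta\rho_k$.
\end{lemma}

\noindent\textbf{Removing the unknown game.} Take a list of $m+1$ batch indices. Use one of them to select an inequality in (iii), and hand the other $m$ to the players, who play the corresponding deviations independently. When we sum over all orderings with suitable weights, every $V_i$ cancels. What remains compares the list with two kinds of neighbors. In one, an index $j$ has produced a new index $j-1$. In the other, $j$ has been deleted.

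\noindent\textbf{Where $1+1/m$ comes from.} The comparison resembles a fair random walk of a stack that keeps only its top $m$ entries. A full stack rises to a new height before it empties with probability $m/(m+1)$. This picture is only a guide. The proof uses an explicit potential on lists and a maximum principle.

\noindent\textbf{The lower bound.} We build a reference game and $M$ alternatives. In alternative $j$, one player receives a small bonus for action $j$. Any play with low regret in alternative $j-1$ reveals almost nothing about alternative $j$. The learner can therefore rule out only one alternative per batch.

\section{Conclusion}

Doubly logarithmic batch complexity extends to coarse correlated equilibria of general-sum Markov games, and each player costs about $\log\log K$ batches. For odd $m\ge3$ our bounds leave the base of the logarithm between $1+1/m$ and $1+1/(m-1)$. It also remains to find the exact constant in the regret exponent, and an efficient algorithm for $H>1$.

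\appendix

\section{Proof of lemmas regarding exploration}

Only completed batches are used for estimation, and the statements in this appendix refer to those batches.

\begin{lemma}\label{lem:event}
With probability at least $1-\delta$, the following holds for every batch. If the batch runs $\pi$ for $T$ episodes, then for all $x$, $s'$ and $i$,
\[
\Big|\sqrt{\widehat P(s'|x)}-\sqrt{P(s'|x)}\Big|\le\sqrt{\frac{\iota}{N(x)}},\qquad
|\widehat r_i(x)-r_i(x)|\le2\sqrt{\frac{\iota}{N(x)}},\qquad
N(x)\ge\frac{T\,d^\pi(x)}{4\iota}.
\]
\end{lemma}

\begin{proof}
For each batch and cell, draw an i.i.d.\ sequence of outcomes in advance, and let the $n$-th visit read the $n$-th outcome. For each $n\le K$, apply Lemma~\ref{lem:sqrt} to the first $n$ indicators of $s'$ and to the first $n$ rewards of player $i$. This gives the first two claims, since $|p-p'|\le2|\sqrt p-\sqrt{p'}|$ on $[0,1]$. At unvisited cells both claims hold because $\iota\ge1$.

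Given the earlier batches, the number of visits to $x$ is binomial with mean $Td^\pi(x)$. Lemma~\ref{lem:sqrt} gives $Td^\pi(x)\le2N(x)+2\iota\le4\iota N(x)$. There are at most $K$ batches, so we have used at most $K\cdot HSA\cdot(K(S+m)+1)\le3mHS^2AK^2$ events. Each fails with probability at most $2e^{-\iota}$.
\end{proof}

We call this the \emph{good event}.

\begin{lemma}\label{lem:crude}
On the good event, every $\sigma\in\Sigma$ satisfies $\ud^\sigma\le d^\sigma$ and
\[
\sum_x\big(d^\sigma(x)-3\ud^\sigma(x)\big)_+\le\frac{96H^3S^2A\iota^2}{T_0}.
\]
\end{lemma}

\begin{proof}
Lemma~\ref{lem:event} gives $\sqrt{\uP}\le\sqrt P\le\sqrt{\uP}+2\sqrt{\iota/N}$ entrywise. Hence $\ud^\sigma\le d^\sigma$. With $\alpha=1+1/H$, squaring also gives
\begin{equation}\label{eq:mult}
P(s'|x)\le\alpha\,\uP(s'|x)+\frac{4(H+1)\iota}{N(x)}\le\alpha\,\uP(s'|x)+\frac{8H\iota}{N(x)}.
\end{equation}
Let $\pi$ be the policy used for step $h$. The derivative of its objective in the direction of $\sigma$ is nonpositive, so $\sum_{x\in\cX_h}\ud^\sigma(x)/\ud^\pi(x)\le|\cX_h|\le SA$. The counts of that batch therefore satisfy
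\begin{equation}\label{eq:design}
\sum_{x\in\cX_h}\frac{\ud^\sigma(x)}{N(x)}\le\frac{4\iota SA}{T_0}.
\end{equation}
Let $p_h$ and $\underline p_h$ be the probabilities of the histories $(s_1,a_1,\dots,s_h)$ when $\sigma$ is run under $P$ and under $\uP$. Let $e_h$ be the total mass of $(p_h-\alpha^{h-1}\underline p_h)_+$, so $e_1=0$. If $\sigma$ leads from a history to the cell $x$, then for its extension by $s'$,
\[
p_{h+1}-\alpha^h\underline p_{h+1}=(p_h-\alpha^{h-1}\underline p_h)\,P(s'|x)+\alpha^{h-1}\underline p_h\,\big(P(s'|x)-\alpha\uP(s'|x)\big).
\]
Take positive parts and sum, using $\alpha^{h-1}\le3$, \eqref{eq:mult} and \eqref{eq:design}. This gives $e_{h+1}\le e_h+96HS^2A\iota^2/T_0$. The sum in the lemma is at most $\sum_{h\le H}e_h$, and the claim follows.
\end{proof}

\begin{lemma}\label{lem:width}
On the good event, $|\widehat V_i^k(\sigma)-V_i(\sigma)|\le w_k(\sigma)$ for all $k$, $i$ and $\sigma$.
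\end{lemma}

\begin{proof}
The case $k=1$ is clear. Consider the estimates from main batch $k$, which define $\widehat V^{k+1}_i$. Total variation distance is at most the Euclidean distance between square roots. So the quantity $\xi(x)$ of Lemma~\ref{lem:sim} is at most $\min\{H,\,2H\sqrt{S\iota/N(x)}\}$. Split $d^\sigma\le3\ud^\sigma+(d^\sigma-3\ud^\sigma)_+$, and use $N(x)\ge T_k\,\ud^{\pi_k}(x)/(4\iota)$ and Lemma~\ref{lem:crude}:
\[
|\widehat V_i^{k+1}(\sigma)-V_i(\sigma)|\le12H\iota\sqrt{\frac S{T_k}}\sum_{x\in\cX}\frac{\ud^\sigma(x)}{\sqrt{\ud^{\pi_k}(x)}}+\frac{96H^4S^2A\iota^2}{T_0}.
\]
By Cauchy--Schwarz the sum is at most $\sqrt{H|\cX|\,q_k(\sigma)}$, and $|\cX|\le HSA$. The right side is therefore at most $12\Gamma\sqrt{q_k(\sigma)/T_k}+96\Gamma/\sqrt K$. This is at most $w_{k+1}(\sigma)$, because $T_k\le K$ and $12^2+96^2\le100^2$.
\end{proof}

\section{Proof of the certificate lemma (Lemma~\ref{lem:key})}

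We may assume that all weights are positive. Indeed, replacing each $\lambda_i^l$ by $(1-\varepsilon)\lambda_i^l+\varepsilon/m$ preserves the hypotheses with $\beta+O(\varepsilon)$ in place of $\beta$, and we can let $\varepsilon\to0$. By (i), we may also number the players so that $\lambda_1^k\ge1/m$.

A \emph{list} is a finite multiset of elements of $[k]$. Its entries are treated as distinct objects even when their values agree. A list $L$ with $m+1$ entries thus has $(m+1)!$ orderings $\kappa=(\kappa_0,\dots,\kappa_m)$. Define
\[
\Lambda(\kappa)=\prod_{i=1}^m\lambda_i^{\kappa_i},\qquad
\nu^\kappa=\bigotimes_{i=1}^m\nu_i^{\kappa_i},\qquad
W(L)=\sum_\kappa\Lambda(\kappa)\,\psi_{\kappa_0}(\nu^\kappa).
\]
For an entry $j$ of $L$, let $Z_j(L)$ be the sum of $\Lambda(\kappa)$ over the orderings that put this entry in position $0$. For entries $a,j$ of $L$, possibly the same one, with $j\ge2$, let $L^{a\to j-1}$ be the list in which $a$ is replaced by an entry of value $j-1$.

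\begin{lemma}[Cancellation]\label{lem:cancel}
Every list $L$ with $m+1$ entries satisfies
\[
W(L)\le\sum_{j\in L}\beta\rho_jZ_j(L)+\sum_{a\in L}\ \sum_{j\in L,\ j\ge2}\sqrt{\beta\,Z_j(L)\,W(L^{a\to j-1})}.
\]
\end{lemma}

\begin{proof}
For each ordering $\kappa$, take (iii) with $l=\kappa_0$, average it over $\sigma\sim\nu^\kappa$, and multiply by $\Lambda(\kappa)$. Then sum over $\kappa$. The left side becomes $W(L)$, and the terms $\beta\rho_l$ give the first sum in the claim.

Let $\kappa^{(i)}$ be $\kappa$ with positions $0$ and $i$ exchanged. Player $i$ contributes
\[
\sum_\kappa\Lambda(\kappa)\lambda_i^{\kappa_0}\Big[V_i(\nu^{\kappa^{(i)}})-V_i(\nu^\kappa)+b_{\kappa_0}(\nu^{\kappa^{(i)}})+b_{\kappa_0}(\nu^\kappa)\Big].
\]
The coefficient $\Lambda(\kappa)\lambda_i^{\kappa_0}$ is invariant under the involution $\kappa\mapsto\kappa^{(i)}$. So the two terms with $V_i$ cancel, and the contribution equals
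\[
\sum_\kappa\Lambda(\kappa)\lambda_i^{\kappa_0}\big[b_{\kappa_i}(\nu^\kappa)+b_{\kappa_0}(\nu^\kappa)\big].
\]
Sum over $i$, and group the terms by the entry $a$ in position $0$ and the entry $j$ that indexes $b$. The group $(a,j)$ is
\[
\sum_{\kappa:\,\kappa_0=a}\Lambda(\kappa)\,c(\kappa)\,b_j(\nu^\kappa).
\]
Here $c(\kappa)=\sum_i\lambda_i^a$ if $j$ is the entry $a$, and otherwise $c(\kappa)=\lambda_i^a$, where $i$ is the position of $j$. In both cases $c(\kappa)\le1$. The group vanishes if $j$ has value $1$.

We claim that $\sum_{\kappa_0=a}\Lambda(\kappa)c(\kappa)^2\le Z_j(L)$. This is immediate if $j$ is the entry $a$. Otherwise
\[
\Lambda(\kappa)c(\kappa)^2\le\Lambda(\kappa)\lambda_i^a=\Lambda(\kappa^{(i)})\lambda_i^j\le\Lambda(\kappa^{(i)}),
\]
and exchanging $a$ and $j$ maps the orderings that start with $a$ bijectively onto those that start with $j$.

For $j\ge2$, Jensen's inequality and (ii) give
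\[
\sum_{\kappa_0=a}\Lambda(\kappa)\,b_j(\nu^\kappa)^2\le\beta\sum_{\kappa_0=a}\Lambda(\kappa)\,\psi_{j-1}(\nu^\kappa)\le\beta\,W(L^{a\to j-1}).
\]
The last step holds because $\Lambda(\kappa)$ and $\nu^\kappa$ do not involve $\kappa_0$. Applying Cauchy--Schwarz to each group completes the proof.
\end{proof}

We now define the potential. Let $r=\min\{m,k\}$, so that $u_k=r\theta^{k-r}$. For a list $L$ of any size, let $n_l(L)$ count its entries that are at most $l$. Put
\[
\varphi(n)=\sum_{t=0}^{n-1}(m-t)_+,\qquad
\Psi(L)=\theta^{k-r}\sum_{l=1}^{r-1}n_l(L)+\sum_{l=r}^{k-1}\frac{\theta^{k-1-l}}{m}\,\varphi(n_l(L)).
\]
Entries of value $k$ do not affect $\Psi$.

\begin{lemma}[Potential]\label{lem:potential}
Let $L$ have $m+1$ entries and let $j$ be one of them. Let $L^-$ be obtained by deleting $j$ and any one other entry. Then:
\begin{enumerate}
\item[(a)] $\Psi(L)-\Psi(L^-)\ge u_k/u_j-1$;
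\item[(b)] if $j\ge2$, then $\Psi(L^{a\to j-1})+\Psi(L^-)\le2\Psi(L)+1$ for every entry $a$ of $L$.
\end{enumerate}
\end{lemma}

\begin{proof}
For the $l$-th summand of $\Psi$, call its increase from $L$ to $L^{a\to j-1}$ the \emph{gain}, and its decrease from $L$ to $L^-$ the \emph{loss}. All losses are nonnegative. Let $j'=\max\{j,r\}$.

Suppose $j'\le l\le k-1$ and put $n=n_l(L)$, so $1\le n\le m+1$. We have $n_l(L^{a\to j-1})\le n+1$ and $n_l(L^-)\le\min\{n-1,m-1\}$. Moreover,
\[
\varphi(n+1)-\varphi(n)=(m-n)_+,\qquad
\varphi(n)-\varphi(\min\{n-1,m-1\})=(m-n)_++1 .
\]
So the loss is at least $\theta^{k-1-l}/m$, and it exceeds the gain by at least that amount. Since $\theta-1=1/m$, these amounts sum over $l$ to $\theta^{k-j'}-1$.

If $j\le l<j'$, the loss is at least $\theta^{k-r}$ and the gain is at most $\theta^{k-r}$.

At $l=j-1$, the gain is at most $\theta^{k-j}$ when $j>r$, and at most $\theta^{k-r}$ when $j\le r$. In both cases it is at most $\theta^{k-j'}$. For $l<j-1$ the gain is nonpositive.

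The total gain minus the total loss is thus at most $\theta^{k-j'}-(\theta^{k-j'}-1)=1$, which is (b).

For (a), the total loss is at least $\theta^{k-j'}-1+(j'-j)\theta^{k-r}$. If $j\ge r$, this equals $\theta^{k-j}-1=u_k/u_j-1$. If $j<r$, it equals $(r-j+1)\theta^{k-r}-1$. This is at least $u_k/u_j-1$, because $u_j=j$ and $j(r-j+1)\ge r$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
For a list $J$ with $m-1$ entries, let $Y(J)$ be the sum of $\prod_{i=2}^m\lambda_i^{\kappa_i}$ over its orderings $(\kappa_2,\dots,\kappa_m)$. When $m=1$, set $Y(\emptyset)=1$. Write $\rho=\rho_k\ge1$, and define
\[
y=\max_{|J|=m-1}Y(J)\,\rho^{-\Psi(J)}>0,\qquad
\omega=\frac1y\,\max_{|L|=m+1}W(L)\,\rho^{-\Psi(L)} .
\]
Let $J$ attain the first maximum, and form $L$ by adding two entries of value $k$. Then $\Psi(L)=\Psi(J)$. Keeping only orderings with the new entries in positions $0$ and $1$ gives $W(L)\ge\lambda_1^k\,Y(J)\min_\sigma\psi_k(\sigma)$. Hence
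\begin{equation}\label{eq:omega}
\min_\sigma\psi_k(\sigma)\le m\,\omega .
\end{equation}

Now let $L$ attain the second maximum. Group the orderings in $Z_j(L)$ by the entry in position $1$, and bound the weight of player $1$ by one. This gives
\[
Z_j(L)\le\sum_{L^-}Y(L^-)\le m\,y\max_{L^-}\rho^{\Psi(L^-)},
\]
where $L^-$ ranges over the $m$ lists obtained by deleting $j$ and one other entry. Since $\rho_j=\rho^{u_k/u_j}$, Lemma~\ref{lem:potential}(a) yields
\[
\rho_jZ_j(L)\le m\,y\,\rho^{\Psi(L)+1}.
\]
Lemma~\ref{lem:potential}(b) and the definition of $\omega$ yield
\[
Z_j(L)\,W(L^{a\to j-1})\le m\,y^2\omega\,\rho^{2\Psi(L)+1}.
\]
Insert both bounds in Lemma~\ref{lem:cancel} and divide by $y\rho^{\Psi(L)}$:
\[
\omega\le m(m+1)\beta\rho+(m+1)^2\sqrt{m\beta\rho\,\omega}\le m(m+1)\beta\rho+\tfrac12m(m+1)^4\beta\rho+\tfrac12\omega .
\]
Thus $\omega\le(m+1)^5\beta\rho$, and \eqref{eq:omega} finishes the proof.
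\end{proof}

\section{Proof of main theorems}

\subsection{Proof of Theorem~\ref{thm:upper}}

The number and lengths of the batches are fixed by the schedule. For the regret, work on the good event and let $\epsilon_l=\overline{\Gap}_l(\pi_l)$. By Lemma~\ref{lem:width},
\begin{equation}\label{eq:sandwich}
0\le g^l_{i,\sigma_i'}(\sigma)-\big[V_i(\sigma_i',\sigma_{-i})-V_i(\sigma)\big]\le2w_l(\sigma_i',\sigma_{-i})+2w_l(\sigma).
\end{equation}
In particular, $\Gap(\pi_l)\le\epsilon_l$.

The barrier in \eqref{eq:program} is finite at the uniform distribution. So a minimizer exists, and the barrier is differentiable there. The function $\overline{\Gap}_l$ is a maximum of finitely many linear functions, one of which is zero. By first-order optimality, some convex combination $g$ of the linear functions that attain this maximum at $\pi_l$ satisfies
\[
g(\sigma)-\epsilon_l-\eta_l\big(q_l(\sigma)-1\big)\ge0\qquad\text{for all }\sigma\in\Sigma .
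\]
Write $g=\sum_i\lambda_i^l\,\E_{\sigma_i'\sim\nu_i^l}[g^l_{i,\sigma_i'}]$, with $\lambda_i^l\ge0$ and $\nu_i^l\in\Delta(\Sigma_i)$. Then $\sum_i\lambda_i^l\le1$, with equality if $\epsilon_l>0$. Put $\psi_l=\epsilon_l+\eta_l(1+q_l)$. Using \eqref{eq:sandwich},
\begin{equation}\label{eq:cert}
\psi_l(\sigma)\le2\eta_l+\sum_i\lambda_i^l\Big[V_i(\nu_i^l,\sigma_{-i})-V_i(\sigma)+2w_l(\nu_i^l,\sigma_{-i})+2w_l(\sigma)\Big].
\end{equation}

Let $\beta=4\cdot10^4\,\Gamma/\tau$, and note that $\eta_l=\Gamma\rho_l/\tau$. For $l\ge2$ set $b_l=2w_l$. Then \eqref{eq:cert} gives (iii), and \eqref{eq:width} gives
\[
b_l^2=\beta\,\eta_{l-1}(1+q_{l-1})\le\beta\psi_{l-1}.
\]
For $l=1$, the width terms in \eqref{eq:cert} total at most $4H\le4\Gamma=4\eta_1$. So (iii) holds with $b_1=0$.

Whenever $\epsilon_k>0$, Lemma~\ref{lem:key} therefore applies to batches $1,\dots,k$ and gives
\[
\epsilon_k\le\min_\sigma\psi_k(\sigma)\le(m+1)^6\beta\rho_k=4\cdot10^4\,(m+1)^6\,\frac{\Gamma\tau}{T_k}.
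\]
Main batch $k$ has at most $2T_k$ episodes. Crude exploration costs at most $H^2T_0\le2\Gamma\sqrt K\le2\Gamma\tau$. The total regret is thus $O(m^6M\Gamma\tau)$, and $\tau=K^{1/2+1/(4u_M-2)}$.

For the last claim, $M=m+\lceil\log_\theta\log K\rceil$ gives $u_M\ge\log K$, and hence $\tau\le\sqrt{eK}$. Finally, $\log\theta\ge1/(m+1)$, so $M=O(m\log\log K)$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

\noindent\textbf{Parameters.} Set
\[
\rho=K^{1/(12u_M)}\ge4,\qquad \gamma=\frac1{16M}\sqrt{\frac\rho K},\qquad z_j=\rho^{\,1-\theta^{M-j}}\quad(0\le j\le M).
\]
Then $0<z_0<\dots<z_M=1$ and $z_{M-1}=\rho^{-1/m}$. Since $m\theta=m+1$,
\begin{equation}\label{eq:z}
z_j^{m+1}=\rho\,z_{j-1}^m .
\end{equation}
We also have $m(\theta^M-1)\le e\,u_M$. For $M\ge m$ this follows from $\theta^m\le e$. For $M\le m$ it follows from $\theta^M-1\le e^{M/m}-1\le(e-1)M/m$. As $4e+1\le12$, we obtain
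\begin{equation}\label{eq:small}
\gamma z_0^{-2m}=\frac1{16M}\sqrt{\frac{\rho^{\,4m(\theta^M-1)+1}}{K}}\le\frac1{16}.
\end{equation}

\noindent\textbf{A telescoping identity.} Every player has the actions $0,\dots,M$. For a joint action $a$, write $y_i=z_{a_i}$. We define two families of monomials. The first is
\[
Q_i=\prod_{l=2}^iy_l\quad(Q_1=1),\qquad Q=Q_m .
\]
For the second, arrange the players in the order
\[
m,\ m-2,\ \dots,\ 2,\ \ 1,\ \ m-1,\ m-3,\ \dots,\ 3 .
\]
This uses that $m$ is even, and for $m=2$ the order is $2,1$. Let $p_1=-(m-1)$, and $p_i=2$ for $i\ge2$. Let $F_i$ be the product of $y_l^{p_l}$ over $l=i$ and all players $l$ that follow $i$ in this order. In particular,
\[
F:=F_m=Q^2/y_1^{m-1}.
\]
Put $v_i=2Q_i-F_i$. Let $c_1=0$, and $c_i=i$ for $i\ge2$.

\begin{lemma}\label{lem:identity}
For all positive $z,y_1,\dots,y_m$,
\[
\sum_{i=1}^mz^{-c_i}\big[v_i(z,y_{-i})-v_i(y)\big]=z^{-1}+z^{-m}(F-2Q).
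\]
\end{lemma}

\begin{proof}
For $i\ge2$ we have $z^{-i}Q_i(z,y_{-i})=z^{-(i-1)}Q_{i-1}(y)$. Hence
\[
\sum_iz^{-c_i}\big[Q_i(z,y_{-i})-Q_i(y)\big]=z^{-1}-z^{-m}Q .
\]
If $i'$ directly follows $i$ in the order, then $c_{i'}=c_i-p_i$, so $z^{-c_i}F_i(z,y_{-i})=z^{-c_{i'}}F_{i'}(y)$. For the last player, $c_i-p_i=1$, so $z^{-c_i}F_i(z,y_{-i})=z^{-1}$. Hence
\[
\sum_iz^{-c_i}\big[F_i(z,y_{-i})-F_i(y)\big]=z^{-1}-z^{-m}F .
\]
Subtract the second identity from twice the first.
\end{proof}

\noindent\textbf{The games.} Rewards are independent Bernoulli variables. In the reference game $G_\circ$ their means are
\[
r_1=\tfrac12+\gamma v_1,\qquad r_i=\tfrac12+\gamma z_0^{-m}v_i\quad(i\ge2).
\]
For $0\le j\le M-1$, the game $G_j$ adds $2\gamma z_j^{-m}Q\,\one\{a_1=j\}$ to $r_1$ and changes nothing else. We have $|v_i|\le2z_0^{-m}$ and $Q\le1$. So by \eqref{eq:small} all means lie in $[1/4,3/4]$.

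Let $\epsilon=\gamma/(4m)$. For $1\le j\le M-1$ define
\[
I_j(\pi)=\E_\pi\big[\one\{a_1=j\}\,z_j^{-2m}Q^2\big].
\]
For $p,p'\in[1/4,3/4]$, the Bernoulli divergence satisfies $\mathrm{kl}(p\|p')\le(p-p')^2/(p'(1-p'))\le6(p-p')^2$. Thus one episode of $\pi$ contributes at most $24\gamma^2I_j(\pi)$ to the KL divergence between $G_\circ$ and $G_j$.

\begin{lemma}\label{lem:ladder}
(a) For $1\le j\le M-1$, if $\pi$ has gap at most $\epsilon$ in $G_{j-1}$, then $I_j(\pi)\le1/(4\rho)$.\\
(b) No $\pi$ has gap at most $\epsilon$ in both $G_{M-1}$ and $G_\circ$.
\end{lemma}

\begin{proof}
Suppose $\pi$ has gap at most $\epsilon$ in $G_k$, and let $z=z_k$. Consider each player's gain from switching to action $k$. Add these gains with weight $1/\gamma$ for player $1$ and weight $z^{-i}z_0^m/\gamma\le1/\gamma$ for each player $i\ge2$. The expectation of the sum under $\pi$ is at most $m\epsilon/\gamma=1/4$.

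Since $Q$ does not involve $y_1$, Lemma~\ref{lem:identity} shows that at a joint action $a$ the sum equals
\[
z^{-1}+z^{-m}(F-2Q)+2z^{-m}Q\,\one\{a_1\ne k\}=
\begin{cases}
z^{-1}+z^{-m}F,&a_1\ne k,\\
z^{-1}\big(1-Q/z^{m-1}\big)^2,&a_1=k.
\end{cases}
\]
Both expressions are nonnegative, and $z\le1$. Therefore
\begin{equation}\label{eq:safe}
\E_\pi\big[\one\{a_1\ne k\}\,(1+z_k^{-m}F)\big]\le\tfrac14 .
\end{equation}
When $a_1=j$, \eqref{eq:z} gives $z_j^{-2m}Q^2=z_j^{-(m+1)}F=\rho^{-1}z_{j-1}^{-m}F$. So (a) follows from \eqref{eq:safe} with $k=j-1$.

For (b), form the same weighted sum in $G_\circ$ for the action $M$, where $z=1$. This gives $\E_\pi[1+F-2Q]\le1/4$. Now
\[
1+F-2Q=1-y_1^{m-1}+\frac{(Q-y_1^{m-1})^2}{y_1^{m-1}}\ge\tfrac12\,\one\{a_1\ne M\},
\]
because $z_{M-1}^{m-1}\le\rho^{-1/2}\le1/2$. Hence $\pi(a_1=M)\ge1/2$. But \eqref{eq:safe} with $k=M-1$ gives $\pi(a_1=M-1)\ge3/4$, a contradiction.
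\end{proof}

\noindent\textbf{Change of measure.} Say that the algorithm \emph{fails} in a game if $\bar\pi$ has gap larger than $\epsilon$ in that game. Let $\PP_\circ$ and $\PP_j$ be the laws of the run in $G_\circ$ and $G_j$. Suppose, for a contradiction, that in each of the $M+1$ games the probability of failure is less than $\delta_0=1/(4M)$.

Let $t_j$ be the number of episodes in the first $j$ batches, where empty batches are allowed. Define the events
\[
B_j=\Big\{\sum_{t\le t_j}I_j(\pi^{(t)})>\frac K{4\rho}\Big\}\quad(1\le j<M),\qquad
B_M=\{\bar\pi\text{ has gap at most }\epsilon\text{ in }G_\circ\}.
\]
Each $B_j$ is determined by the seed and the observations of the first $j-1$ batches. The function $I_j$ is linear and nonnegative, so for $j<M$ the event $B_j$ implies $I_j(\bar\pi)>1/(4\rho)$. By Lemma~\ref{lem:ladder}, each $B_j$ with $j\in[M]$ therefore implies failure in $G_{j-1}$. Hence $\PP_{j-1}(B_j)<\delta_0$. The event $B_1$ depends only on the seed, so $\PP_\circ(B_1)<\delta_0$ as well.

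Fix $j\ge2$. Stop the run at the end of batch $j-1$, or earlier, just before an episode that would bring the running sum of $I_{j-1}(\pi^{(t)})$ above $K/(4\rho)$. It stops early exactly on $B_{j-1}$. So the stopped run, including the seed, determines the event $B_j\setminus B_{j-1}$. By the chain rule, the KL divergence between its laws in $G_\circ$ and $G_{j-1}$ is at most
\[
24\gamma^2\cdot\frac K{4\rho}=\frac6{(16M)^2}\le2\delta_0^2 .
\]
Pinsker's inequality now gives $\PP_\circ(B_j\setminus B_{j-1})\le\PP_{j-1}(B_j)+\delta_0<2\delta_0$. Consequently
\[
\PP_\circ(B_M)\le\PP_\circ(B_1)+\sum_{j=2}^M\PP_\circ(B_j\setminus B_{j-1})<2M\delta_0=\tfrac12 .
\]
This contradicts $\PP_\circ(B_M)>1-\delta_0$. So in one of the games the algorithm fails with probability at least $\delta_0$. In that game,
\[
\E[K\,\Gap(\bar\pi)]\ge\delta_0K\epsilon=\frac{\sqrt{\rho K}}{256\,mM^2}.
\]
Together with \eqref{eq:ext}, this proves the theorem. \qed

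\subsection{Proof of Corollary~\ref{cor:batch}}

Let $\ell=\log K/\log\log K$. For the upper bound, run Algorithm~\ref{alg:main} with $\delta=1/K$ and $M=m+\lceil\log_\theta\ell\rceil$. Then $u_M\ge\ell$, so $K^{1/(4u_M-2)}\le\sqrt{\log K}$. The expected regret is $O_m\big(A(\log K)^{3/2}\log\log K\cdot\sqrt K\big)$. For large $K$ this is at most $(A\log K)^c\sqrt K$, uniformly in $A$.

For the lower bound we may assume that $m$ is even, since a player with one action changes nothing. Let $M$ be the largest integer with $u_M\le\ell/(24(c+1))$. Then $M=\log_\theta\ell-O_{m,c}(1)$, and $K\ge4^{12u_M}$ for large $K$. By Theorem~\ref{thm:lower}, every algorithm with at most $M$ batches has expected regret at least $(\log K)^{c+1}\sqrt K/(256mM^2)$ in some game with $A=(M+1)^m$. Since $M=O_m(\log\log K)$, this exceeds $(A\log K)^c\sqrt K$ for large $K$. \qed

\section{Technical lemmas}

Both lemmas are standard.

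\begin{lemma}\label{lem:sqrt}
If $Z$ is a sum of independent random variables with values in $[0,1]$, then $\PP\big(|\sqrt Z-\sqrt{\E Z}|>\sqrt\iota\big)\le2e^{-\iota}$.
\end{lemma}

\begin{proof}
Let there be $n$ summands and let $p=\E Z/n$. Theorem~1 of \citet{hoeffding} states that $\PP(Z\ge nq)\le e^{-n\,\mathrm{kl}(q\|p)}$ for $p\le q\le1$. By symmetry the same bound holds for $\PP(Z\le nq)$ when $0\le q\le p$. KL divergence dominates squared Hellinger distance, so $\mathrm{kl}(q\|p)\ge(\sqrt q-\sqrt p)^2$. Take $\sqrt q=\sqrt p\pm\sqrt{\iota/n}$. If this value lies outside $[0,1]$, the corresponding event is empty.
\end{proof}

\begin{lemma}[Simulation lemma]\label{lem:sim}
Let $\widehat V_i$ be the value function of a game $(\widehat r,\widehat P)$ with rewards in $[0,1]$. Put $\xi(x)=|\widehat r_i(x)-r_i(x)|+(H-1)\,\mathrm{TV}\big(\widehat P(\cdot|x),P(\cdot|x)\big)$. Then $|\widehat V_i(\sigma)-V_i(\sigma)|\le\sum_xd^\sigma(x)\,\xi(x)$ for all $\sigma\in\Sigma$.
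\end{lemma}

\begin{proof}
For $h=0,\dots,H$, run $\sigma$ in the game that uses $(r,P)$ at steps up to $h$ and $(\widehat r,\widehat P)$ afterwards. Games $h-1$ and $h$ both reach a cell $x$ at step $h$ with probability $d^\sigma(x)$. They share their continuation values after step $h$, and these lie in $[0,H-1]$. So their values differ by at most the sum of $d^\sigma(x)\xi(x)$ over the cells at step $h$. Sum over $h$.
\end{proof}

\end{document}
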